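\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{The Corkscrew Structure of Shortest Paths in 3D for a Dubins Vehicle with Bounded Pitch and Yaw Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies shortest paths between two prescribed positions and orientations in 3D, for a vehicle with independently bounded pitch and yaw rates and no roll input. For all boundary conditions, we show that every shortest path consists of boundedly many circular or straight segments and boundedly many corkscrews. A corkscrew repeats one explicit cycle of arcs, up to a chosen tolerance on their lengths. The bounds depend only on this tolerance and on the ratio of the larger rate limit to the smaller. The cycle has four equal arcs if the ratio is at most $\sqrt2$, and six arcs otherwise. For fixed orientations and a fixed direction of travel, we determine the optimal length at distance $D\to\infty$ up to $o(1/D)$. Suppose that both headings make an acute angle with that direction and that the end turns leave a roll mismatch $\theta\neq0$. Then, for large $D$, no shortest path has a straight segment, and the number of arcs with both rates saturated is asymptotic to an explicit multiple of $D^2/|\theta|$. Finally, the worst-case loss from allowing only $n$ segments is shown to have exact order $n^{-1/2}$ as $n\to\infty$.
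\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{otion} planning for fixed-wing aircraft and underwater vehicles relies on knowing what shortest paths look like. In the plane, this is supplied by Dubins' theorem \cite{Dubins}: a shortest path of bounded curvature has at most three circular or straight segments. Between distant configurations, the vehicle turns, flies straight, and turns again. This article asks what replaces that description in 3D when the complete orientation is prescribed at both ends.

\subsection{Planning in 3D}

Sussmann \cite{Sussmann} prescribed positions and headings and bounded the total curvature. The shortest paths are then helicoidal arcs or have at most three segments. The airplane model of \cite{Chitsaz} adds a bounded climb rate to the planar vehicle. Neither problem prescribes the roll angle. Complete orientations were treated in \cite{Wang} by a numerical search over paths with few segments.

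Kumar, Darbha, Manyam, and Casbeer \cite{sphere} proposed a model with complete orientations and separate bounds on the pitch and yaw rates. When one rate is saturated, the vehicle moves on a sphere. Building on \cite{Monroy,Darbha}, they derived candidate paths for this spherical problem, and they predicted that the solution in 3D would depend on the rate bounds. Their subsequent paper \cite{novel} states the goal of a finite list of candidates in 3D. It constructs feasible paths on spheres, cylinders, and planes, without claiming global optimality.

\subsection{The model and its corkscrews}

In the model of \cite{sphere}, the position $\bX$ and the Bishop frame \cite{Bishop} $\bR=[\bT\ \bY\ \bU]$ evolve with arc length $s$ by
\begin{equation}\label{eq:model}
\begin{aligned}
\bX'&=\bT, & \bT'&=k_1\bY+k_2\bU,\\
\bY'&=-k_1\bT, & \bU'&=-k_2\bT.
\end{aligned}
\end{equation}
The control $k=(k_1,k_2)$ is measurable, with values in the rectangle $K=[-M_1,M_1]\times[-M_2,M_2]$. We assume $M_1\ge M_2>0$; otherwise, yaw and pitch exchange roles.

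A \emph{segment} is a path with one of nine constant controls:
\begin{itemize}
\item the \emph{corner} segments $L_{si},R_{si},R_{so},L_{so}$, with $k=(M_1,M_2)$, $(-M_1,M_2)$, $(-M_1,-M_2)$, $(M_1,-M_2)$;
\item the pitch segments $G_{si},G_{so}$, with $k=(0,\pm M_2)$;
\item the yaw segments $L_p,R_p$, with $k=(\pm M_1,0)$;
\item the straight segment $S$, with $k=0$.
\end{itemize}

The vehicle cannot roll directly. However, when its heading describes a loop, its frame rolls by the enclosed spherical area (see, e.g., \cite{Fuller}). We will show that the cheapest loops are governed by the constants
\[
\chi=\min\Big\{1,\Big(\frac{2M_2^2}{M_1^2}\Big)^{1/3}\Big\},\qquad
\rho=\frac{M_1M_2\,\chi(2-\chi)}2,
\]
and by the constant $\Gamma$ in Table~\ref{tab:cycle}.

\begin{table}[htb!]
\centering
\caption{The optimal cycle and the cost coefficient of roll}
\label{tab:cycle}
\renewcommand{\arraystretch}{1.7}
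\begin{tabular}{|c|c|c|}
\hline
$M_1/M_2$ & \textbf{Cycle} & $\Gamma$\\ \hline
$\le\sqrt2$ & $L_{si}R_{si}R_{so}L_{so}$ & $\frac23\big(M_1^{-2}+M_2^{-2}\big)$\\ \hline
$>\sqrt2$ & $L_{si}G_{si}R_{si}R_{so}G_{so}L_{so}$ & $M_2^{-2}/(2-\chi)$\\ \hline
\end{tabular}
\end{table}

\begin{definition}\label{def:cork}
Let $a>0$ and $0<\varepsilon<\chi$. In the cyclic word
\[
L_{si}\,G_{si}\,R_{si}\,R_p\,R_{so}\,G_{so}\,L_{so}\,L_p,
\]
give the corner segments the nominal length $\chi a$, the pitch segments $2(1-\chi)a$, and the yaw segments $0$. An \emph{$\varepsilon$-corkscrew of scale $a$} is a finite concatenation of segments that follows this word cyclically, with every length within $\varepsilon a$ of its nominal value. Zero lengths are allowed. The word may be read forward (\emph{positive sense}) or backward (\emph{negative sense}).
\end{definition}

\subsection{Contributions}

This article makes the following contributions.
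\begin{itemize}
\item For all boundary conditions, every shortest path consists of at most $N$ segments and at most $N$ $\varepsilon$-corkscrews, where $N$ depends only on $\varepsilon$ and $M_1/M_2$ (Theorem~\ref{thm:main}). The change of cycle at $M_1/M_2=\sqrt2$ is a dependence on the rate bounds of the kind predicted in \cite{sphere}.
\item For fixed orientations and direction of travel, the optimal length at distance $D$ is found up to $o(1/D)$ (Theorem~\ref{thm:far}). A roll mismatch $\theta$ costs $\Gamma\theta^2/D$. If both headings point forward and $\theta\ne0$, corkscrews replace the straight segment of the planar solution, and there are about $\rho D^2/|\theta|$ corner segments.
\item For large $n$, paths with $n$ segments come within $O(n^{-1/2})$ of the optimal length, uniformly over all boundary conditions. This order cannot be improved (Theorem~\ref{thm:n}).
\end{itemize}

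Several tools come from earlier work. Bounding switchings by the index of a second variation is due to Agrachev and Gamkrelidze \cite{AG}, and is related to Goh's condition \cite{Goh}. The method was applied to driftless systems with a square control set in \cite{BBLS,Sigalotti}, where controls cycling through the corners also appear. Index bounds without a normality assumption are developed in \cite{Arutyunov}. The optimal cycle is identified here through a dissipation inequality \cite{Willems}, as is customary in turnpike theory.

\emph{Paper Organization:} Section~\ref{sec:form} derives the necessary conditions. Section~\ref{sec:char} proves a local bound on the number of segments and separates two cases, which are treated in Sections~\ref{sec:case1} and~\ref{sec:case2}. Section~\ref{sec:results} gives the results on length, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation and Hamiltonian Construction}\label{sec:form}

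The problem is to minimize the length $L$ of a solution of \eqref{eq:model} from $(\bX_i,\bR_i)$ to $(\bX_f,\bR_f)$. Every subpath of a shortest path is again shortest.

Put $M=(M_1^2+M_2^2)^{1/2}$. The symbols $c,C$ and the constants in $O(\cdot)$ are positive and depend only on $M_1,M_2$, unless stated otherwise. We write $A\asymp B$ if $cB\le A\le CB$. For planar vectors, $y\times k=y_1k_2-y_2k_1$.

The \emph{excess} of a path with respect to a unit vector $\be$ is
\[
\int(1-\bT\cdot\be)\,ds=\frac12\int|\bT-\be|^2\,ds.
\]
It equals the length minus the progress along $\be$. A circular segment has curvature between $M_2$ and $M$. Hence, if its length is $\ell\le\pi/M$, then for every $\be$,
\begin{equation}\label{eq:arc}
\text{excess}\ge c\,\ell^3.
\end{equation}

\begin{lemma}\label{lem:exist}
A shortest path exists, and $L\le|\bX_f-\bX_i|+C_0$ for a constant $C_0$.
\end{lemma}
\begin{proof}
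A yaw, a pitch, and a yaw segment realize any change of orientation. So there is a path of bounded length from $\bR_i$ to $\bR_f$ whose heading passes through the direction of $\bX_f-\bX_i$ and through all six coordinate directions. Insert a straight segment of length $|\bX_f-\bX_i|$ at the first of these headings. Straight segments of bounded length at the other six cancel the displacement due to the turns. The minimum is attained by Filippov's theorem, since $K$ is compact and convex.
\end{proof}

\begin{lemma}\label{lem:sphere}
Consider a shortest path of length less than $\pi/M$. If its control stays on one edge of $K$, it consists of a corner segment, a pitch or yaw segment, and a corner segment, any of which may be absent. If its control stays on one diagonal of $K$, it has at most three segments.
\end{lemma}
\begin{proof}
On an edge, the path solves the spherical Dubins problem. We use \cite[Proposition~2 and Lemmas~5, 6, 8]{sphere}, none of which restricts the turning radius. By these results, the path either has the stated form or is a concatenation of corner segments whose intermediate arcs have angle at least $\pi$. Such an intermediate arc has length at least $\pi/M$, so none occurs. On a diagonal, the path solves the planar Dubins problem with curvature bound $M$, and \cite{Dubins} applies.
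\end{proof}

Write \eqref{eq:model} as $g'=gf(k)$ on $SE(3)$, where $f(k)=f_0+k_1f_1+k_2f_2$ and $f_0,f_1,f_2$ generate forward motion, yaw, and pitch. It is convenient to allow a variable speed $v$. The control $u$ then takes values in the convex cone
\[
\mathcal K=\{vf(k):v\ge0,\ k\in K\},
\]
and the cost is $\int_0^Lv\,ds$. The control $\bar u=f(k)$ of a shortest path remains optimal.

A bounded measurable variation $\delta(\cdot)$ is \emph{two-sided} if $\bar u+t\delta$ takes values in $\mathcal K$ for all small $|t|$. Such variations form a vector space. Put $\hat\delta(s)=\Ad_{g(s)}\delta(s)$. The following form of Pontryagin's Maximum Principle, with an index bound as in \cite{Arutyunov}, is proved in Appendix~\ref{app:mult}.

\begin{lemma}\label{lem:mult}
For every shortest path, there are $\lambda\ge0$ and a nonzero $\psi\in\mathfrak{se}(3)^*$ such that, with $\psi(s)=\psi\circ\Ad_{g(s)}$:
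\begin{enumerate}
\item[(a)] for almost every $s$, $\bar u(s)$ maximizes $\langle\psi(s),u\rangle-\lambda v$ over $\mathcal K$;
\item[(b)] the quadratic form
\[
Q(\delta)=\iint_{s<t}\langle\psi,[\hat\delta(s),\hat\delta(t)]\rangle\,ds\,dt
\]
is not positive definite on any seven-dimensional space of two-sided variations.
\end{enumerate}
\end{lemma}

One such multiplier is fixed for the whole path. Abnormal multipliers, for which $\lambda=0$, are included throughout.

The adjoint $\psi(s)$ is represented by a constant vector $\bp$ and a vector $\bq$ with $\bq'=\bp\times\bT$. We use the body components
\begin{align*}
p_0&=\bp\cdot\bT,& z&=-(\bp\cdot\bY,\ \bp\cdot\bU),\\
m&=\bq\cdot\bT,& h&=(\bq\cdot\bU,\ -\bq\cdot\bY),
\end{align*}
and $|\psi(s)|$ denotes their Euclidean norm. They satisfy
\begin{equation}\label{eq:adj}
\begin{gathered}
z'=p_0k,\qquad p_0'=-k\cdot z,\qquad m'=h\times k,\\
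h_1'=z_1-mk_2,\qquad h_2'=z_2+mk_1.
\end{gathered}
\end{equation}
The Hamiltonian is $v(p_0+k\cdot h-\lambda)$. Therefore, (a) gives
\begin{equation}\label{eq:max}
\begin{gathered}
k_j=M_j\sgn h_j\quad\text{where }h_j\ne0,\\
p_0+M_1|h_1|+M_2|h_2|=\lambda.
\end{gathered}
\end{equation}
The quantity
\begin{equation}\label{eq:mu}
\mu=\bp\cdot\bq=p_0m+z\times h
\end{equation}
is constant. Finally, for any two controls $A,B\in\mathbb R^2$,
\begin{equation}\label{eq:bracket}
\langle\psi(s),[f(A),f(B)]\rangle=z\cdot(B-A)+m\,A\times B.
\end{equation}

\section{Characterization of Optimal Path}\label{sec:char}

The variable $m$ is the adjoint of the missing roll input. We first show that it sets the smallest length scale on which a shortest path can be complicated.

\begin{lemma}\label{lem:local}
There is a constant $\tau>0$ with the following property. If $m(s_0)\ne0$, then on any interval $I\ni s_0$ with $|I|\le\tau|m(s_0)|/|\psi(s_0)|$, the path consists of at most $700$ segments, none of which is straight.
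\end{lemma}
\begin{proof}
Call a vertex $A$ of $K$ \emph{available} at $s$ if it belongs to the smallest face of $K$ containing $k(s)$. Then $\bar u(s)\pm tf(A)\in\mathcal K$ for small $t$. Call an interval \emph{rich} if three different vertices are each available on a subset of positive measure. We claim that $I$ contains at most $108$ rich intervals with disjoint interiors.

Otherwise, $28$ of them share one of the four triples of vertices. Let $\omega(A,B)$ denote \eqref{eq:bracket} at $s_0$. The cyclic sum of $\omega$ over this triple is $\pm4M_1M_2m(s_0)$. Hence, two of its vertices satisfy $|\omega(A,B)|\ge M_1M_2|m(s_0)|$.

In the $28$ intervals, choose sets of positive measure on which $A$ and $B$ are alternately available, with a uniform $t$. Group these sets into seven consecutive blocks of four. Let $\delta_j$ vanish outside the $j$th block and be constant on each of its four sets, with integrals
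\[
f(A),\quad \varsigma f(B),\quad -f(A),\quad -\varsigma f(B),
\]
where $\varsigma=\sgn\omega(A,B)$. These variations are two-sided.

Replace $\Ad_{g(s)}$ by $\Ad_{g(s_0)}$ in $Q$. Each block then contributes $2|\omega(A,B)|$. Different blocks do not interact, because $\int\delta_j=0$. Including the error of the replacement,
\[
Q\Big(\sum_{j=1}^7t_j\delta_j\Big)\ge\big(2|\omega(A,B)|-C|I|\,|\psi(s_0)|\big)\sum_{j=1}^7t_j^2.
\]
For small $\tau$, this contradicts Lemma~\ref{lem:mult}(b), and the claim follows. Every subinterval of a straight segment is rich, so $I$ contains no straight segment.

Starting from the left end of $I$, repeatedly cut off the longest interval that is not rich. Each piece has positive length, since otherwise there would be infinitely many disjoint rich intervals. The union of two consecutive pieces is rich, so there are at most $217$ pieces. On each piece, the control stays almost everywhere on one edge or one diagonal of $K$. Taking $\tau<\pi/M$, Lemma~\ref{lem:sphere} gives at most three segments per piece.
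\end{proof}

On a straight segment, $h=0$ by \eqref{eq:max}, $z=0$ by \eqref{eq:adj}, and $m=0$ by Lemma~\ref{lem:local}. In particular,
\begin{equation}\label{eq:straight}
\text{a path with a straight segment has }\mu=0.
\end{equation}
Accordingly, call a point of the path \emph{nearly straight} if
\[
p_0>0\quad\text{and}\quad |z|,\ |h|,\ |m|<\eta|\bp|.
\]
The small constant $\eta$ is fixed in Section~\ref{sec:case2} and depends only on $M_1,M_2$. The analysis has two cases:
\begin{itemize}
\item Case 1: points that are not nearly straight. These account for boundedly many segments.
\item Case 2: intervals of nearly straight points. These contain the corkscrews.
\end{itemize}

\section{Optimal Paths for Case 1: Points That Are Not Nearly Straight}\label{sec:case1}

\begin{lemma}\label{lem:case1}
There is a constant $\ell_0>0$ such that, if $s_0$ is not nearly straight, any interval containing $s_0$ of length at most $\ell_0$ consists of at most $700$ circular segments. If its length equals $\ell_0$, its excess with respect to any direction is at least $c$.
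\end{lemma}
\begin{proof}
Normalize $|\psi(s_0)|=1$. By \eqref{eq:max}, $p_0\ge-M_1|h_1|-M_2|h_2|$. Therefore, one of $|h_j|,|z_j|,|m|$ is at least a constant $c_1$ at $s_0$, since otherwise $s_0$ would be nearly straight. Put $c_2=\min\{c_1,c_1/(4M_1)\}$.

If $|m(s_0)|\ge c_2$, apply Lemma~\ref{lem:local}. Otherwise, some $|h_j(s_0)|$ or $|z_j(s_0)|$ is at least $c_1$. By \eqref{eq:adj}, $h_j$ is then nonzero or strictly monotone on an interval of fixed length around $s_0$. This interval splits into at most two parts on which $k_j$ is constant and saturated, and Lemma~\ref{lem:sphere} applies to each.

The last statement follows from \eqref{eq:arc}, applied to the longest segment.
\end{proof}

\begin{proposition}\label{prop:split}
A shortest path, or any subpath of it, consists of at most $C$ segments and at most $C$ closed intervals of nearly straight points.
\end{proposition}
\begin{proof}
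Cut the path into intervals of length $\ell_0$ and one remainder. By Lemma~\ref{lem:exist}, the total excess with respect to the chord is at most $C_0$. By Lemma~\ref{lem:case1}, only boundedly many intervals contain a point that is not nearly straight, and each of these has at most $700$ segments. Merge the others when they are adjacent.
\end{proof}

\section{Optimal Paths for Case 2: Nearly Straight Intervals}\label{sec:case2}

In this case $\bp\ne0$, and we normalize $|\bp|=1$. Then $p_0=(1-|z|^2)^{1/2}\ge1/2$. The constants in the estimates below do not depend on $\eta$, which is chosen small at the end of each argument.

\subsection{The core of a nearly straight interval}

\begin{lemma}\label{lem:core}
A closed interval $I$ of nearly straight points consists of at most six circular segments and at most one further interval $J$, called its \emph{core}. If there is a core, then $|\mu|\le C\eta$, and on $J$,
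\begin{equation}\label{eq:core}
|z|\le C|\mu|,\quad |h|\le C\mu^2,\quad m=\mu\,(1+O(\mu^2)).
\end{equation}
If $\mu=0$, the core is straight. If $\mu\neq0$, each subinterval of the core of length at most $c|\mu|$ consists of at most $700$ circular segments.
\end{lemma}
\begin{proof}
On a subinterval where $h_j\neq0$, the function $z_j$ is monotone with speed at least $M_j/2$. Such a subinterval has length at most $C\eta<\pi/M$, so Lemma~\ref{lem:sphere} applies to it.

Let $J_j$ be the convex hull of the zeros of $h_j$ in $I$, and let $J=J_1\cap J_2$. Outside $J$, the interval $I$ is covered by two subintervals of the kind just considered. We may therefore assume that $J$ has positive length.

An \emph{excursion} is an interval on which some $h_j$ is nonzero and at both ends of which it vanishes. Let $\bar m\le\eta$ be the supremum of $|m|$ over $J$ and the excursions that meet $J$. Consider such an excursion $(s_1,s_2)$, say with $h_1>0$. On it, $z_1'\ge M_1/2$ and $|h_1'-z_1|\le M_2\bar m$. Since $h_1$ leaves zero upward and returns to zero,
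\[
z_1(s_1)\ge-M_2\bar m,\qquad z_1(s_2)\le M_2\bar m.
\]
Thus the excursion has length at most $C\bar m$, and on it $|z_1|\le C\bar m$ and $|h_1|\le C\bar m^2$. Almost everywhere on the zero set of $h_1$, we have $z_1=mk_2$. The same reasoning applies to $h_2$. Hence $|z|\le C\bar m$ and $|h|\le C\bar m^2$ on $J$.

Since $|m'|\le C\eta$, we have $\bar m\le\sup_J|m|+C\eta\bar m$. By \eqref{eq:mu}, $|p_0m-\mu|\le C\bar m^3$ on $J$. For small $\eta$, these inequalities give $\bar m\asymp|\mu|$, and \eqref{eq:core} follows. If $\mu=0$, then $z=0$ on $J$, so $k=0$. If $\mu\ne0$, Lemma~\ref{lem:local} applies.
\end{proof}

\subsection{The cost of roll}

Fix a unit vector $\be$. For a frame with $w=\bT\cdot\be>0$, put
\[
y=-(\be\cdot\bY,\ \be\cdot\bU),\qquad w=(1-|y|^2)^{1/2}.
\]
The smallest rotation taking $\bT$ to $\be$ takes $\bY$ and $\bU$ to
\[
\bE_1=\bY+y_1\frac{\be+\bT}{1+w},\qquad \bE_2=\bU+y_2\frac{\be+\bT}{1+w}.
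\]
The \emph{roll angle} $\phi$ is the angle of $\bE_1$ about $\be$. Differentiation gives $\phi'=\bE_1'\cdot\bE_2=y\times k/(1+w)$. Use the progress $x=\be\cdot\bX$ as the independent variable, and identify the plane orthogonal to $\be$ with $\mathbb C$. Then \eqref{eq:model} becomes
\begin{equation}\label{eq:chart}
\begin{aligned}
\frac{dy}{dx}&=k,&\frac{d\phi}{dx}&=\frac{y\times k}{w(1+w)},\\
\frac{ds}{dx}&=\frac1w,&\frac{d\bX_\perp}{dx}&=\frac{e^{i\phi}y}{w}.
\end{aligned}
\end{equation}
For small $y$, the roll accumulates at the rate $\frac12y\times k$ and the excess at the rate $\frac12|y|^2$, each up to a factor $1+O(|y|^2)$.

The \emph{ideal loop of scale $a$} is the $4a$-periodic curve $y(x)$ that starts at $(0,-M_2a)$ and follows the word of Definition~\ref{def:cork} forward, with the nominal lengths measured in $x$. In the variables $\zeta_j=y_j/M_j$, it runs counterclockwise around the polygon
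\begin{equation}\label{eq:polygon}
|\zeta_1|\le\chi a,\qquad|\zeta_1|+|\zeta_2|\le a.
\end{equation}
Direct integration gives the mean values
\begin{equation}\label{eq:means}
\overline{\tfrac12y\times k}=\rho a,\qquad\overline{\tfrac12|y|^2}=\Gamma\rho^2a^2.
\end{equation}
The following inequality shows that no other motion produces roll more cheaply to leading order. It is proved in Appendix~\ref{app:cal}.

\begin{lemma}\label{lem:cal}
There are $C^1$ functions $\Psi_a(y)=a^3\Psi_1(y/a)$, with $|\Psi_a(y)|\le Ca(a+|y|)^2$, such that
\[
\cD_a(y,k):=\tfrac12|y|^2-\Gamma\rho a\,y\times k+\Gamma\rho^2a^2-\nabla\Psi_a(y)\cdot k
\]
is nonnegative for all $y\in\mathbb R^2$ and $k\in K$. If a Lipschitz curve $y:\mathbb R\to\mathbb R^2$ satisfies $y'\in K$ and $\cD_a(y,y')=0$ almost everywhere, then it is the ideal loop of scale $a$, up to a shift of $x$.
\end{lemma}

Consider a path with $w>0$ and $|y|\le1/2$, which has length $\ell$, progress $d$, and total change of roll $\theta\in\mathbb R$. Put
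\begin{equation}\label{eq:theta0}
\theta_0=\frac12\int y\times dy=\theta+O\Big(\int|y|^3dx\Big),\quad a=\frac{|\theta_0|}{\rho d}.
\end{equation}
Suppose $\theta_0>0$. Integrating $\cD_a$ and using $1/w\ge1+\frac12|y|^2$ gives
\begin{equation}\label{eq:lower}
\ell-d\ge\frac{\Gamma\theta_0^2}{d}+\int\cD_a\,dx-Ca\big(a+\sup|y|\big)^2.
\end{equation}
For $\theta_0<0$, this applies to the mirror image $y_1\mapsto-y_1$. For $\theta_0=0$, it holds without the integral. The next lemma gives a matching upper bound that meets the boundary conditions exactly.

\begin{lemma}\label{lem:upper}
There are constants $\sigma_0,C_1$ with the following property. Suppose that two configurations differ in position by $d\be$, both have $w>0$ and $|y|\le\sigma$, and their roll angles differ by $\theta$ modulo $2\pi$. Assume
\[
0<\sigma\le\sigma_0,\qquad d\ge C_1\sigma,\qquad|\theta|\le\sigma d.
\]
Then they are joined by a concatenation of segments that passes through $y=0$ and has length at most
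\[
d+\Gamma\theta^2/d+C\sigma^3(1+|\theta|).
\]
If also $|\theta|\ge C_1\sigma^2$, it has at most $Cd^2/|\theta|$ segments.
\end{lemma}
\begin{proof}
Let $|a|\le8\sigma/\rho$, where negative $a$ denotes the mirror image of the ideal loop of scale $|a|$. Using yaw and pitch segments as connectors, take $y$ from its initial value to $0$, and then to the start of the loop. Follow the loop for a progress $d'=d-C'\sigma$, return to $0$, and move to the final value of $y$. The connectors contribute $O(\sigma)$ to the progress, $O(\sigma^2)$ to the roll and to the lateral displacement, and $O(\sigma^3)$ to the excess.

By \eqref{eq:chart} and \eqref{eq:means}, the total roll is a continuous function of $a$ of the form
\[
\rho ad'(1+O(\sigma^2))+O(\sigma^2).
\]
For large $C_1$ and small $\sigma_0$, its range contains $[-\sigma d,\sigma d]$. Choose $a$ so that the roll equals $\theta$.

After half a period of the loop, $y$ has changed sign and $\phi$ has changed by a fixed angle $\gamma=O(\sigma^2)$. The lateral displacements over successive half periods therefore form a geometric sequence with ratio $-e^{i\gamma}$ and terms of size $O(\sigma^2)$. Their partial sums are $O(\sigma^2)$.

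At a point where $y=0$, insert an out-and-back motion of $y$ along each coordinate axis. These motions produce no roll, and they displace the vehicle laterally along $\bE_1$ and $\bE_2$, respectively. Amplitudes of size $O(\sigma)$ cancel the lateral error exactly. For a large enough constant $C'$, fixed before $C_1$, the total progress is at most $d$. A straight segment at $y=0$ supplies the rest.

The excess is $\Gamma\rho^2a^2d'(1+O(\sigma^2))+O(\sigma^3)$. Substituting $\rho ad'=\theta(1+O(\sigma^2))+O(\sigma^2)$ and using $|\theta|\le\sigma d$ gives the stated bound. If $|\theta|\ge C_1\sigma^2$, then $|a|\asymp|\theta|/d$, which gives the number of segments.
\end{proof}

\subsection{The shape of a long core}

\begin{proposition}\label{prop:shape}
There is a constant $C_2$ with the following property. Let $J$ be a core with $\mu\ne0$ and length $\ell\ge C_2|\mu|$. Take $\be$ along its chord, and define $d,\theta,a$ as in \eqref{eq:theta0}. Then
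\begin{equation}\label{eq:scales}
|\theta|\asymp|\mu|\ell\le C,\qquad a\asymp|\mu|.
\end{equation}
For each $\varepsilon\in(0,\chi)$, the core consists of at most $N$ segments and at most $N$ $\varepsilon$-corkscrews, where $N=N(\varepsilon,M_1,M_2)$. These corkscrews have scale $a$ and sense $\sgn\mu$. If $M_1>M_2$, they contain no yaw segments.
\end{proposition}
\begin{proof}
\emph{Step 1: Comparison with the ideal loop.} By \eqref{eq:core}, $|\bT-\bp|\le C|\mu|$ on $J$. Hence $|\be-\bp|\le C|\mu|$, $|y|\le C|\mu|$, $d\asymp\ell$, and $|\theta|\le C|\mu|d$. Lemma~\ref{lem:upper} therefore applies with $\sigma=C|\mu|$.

By Lemma~\ref{lem:core} and \eqref{eq:arc}, each subinterval of length $c|\mu|$ has excess at least a constant times $|\mu|^3$. Since $J$ is a shortest path,
\begin{equation}\label{eq:sandwich}
c\mu^2d\le\ell-d\le\Gamma\tilde\theta^2/d+C|\mu|^3(1+|\tilde\theta|)
\end{equation}
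for every $\tilde\theta\equiv\theta\pmod{2\pi}$ with $|\tilde\theta|\le|\theta|$.

First take $|\tilde\theta|\le\pi$. For large $C_2$, the last term is absorbed on the left, and we obtain $|\mu|d\le C$. Hence $|\theta|\le C$. Next take $\tilde\theta=\theta$, which gives $|\theta|\ge c|\mu|d$. Since $\theta_0-\theta=O(|\mu|^3d)$, this proves \eqref{eq:scales} for small $\eta$.

Moreover, $(\theta^2-\theta_0^2)/d=O(\mu^4d)=O(|\mu|^3)$. Reflection changes the signs of both $\theta_0$ and $\mu$, so we may assume $\theta_0>0$. Comparing \eqref{eq:sandwich} with \eqref{eq:lower} yields
\begin{equation}\label{eq:defect}
\int_J\cD_a\,dx\le C|\mu|^3.
\end{equation}
This is the order of the cost of one period, however long $J$ is.

\emph{Step 2: Rescaling.} For $R>0$, call $s_0\in J$ \emph{good} if the window $|s-s_0|\le R|\mu|$ lies in $J$ and contributes at most $|\mu|^3/R$ to \eqref{eq:defect}. We claim that if $R$ is large, depending on $\varepsilon$, and $|\mu|\le1/R$, then the segments within distance $8a$ of a good point have the order and the lengths asserted in the proposition.

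Otherwise, take a sequence of counterexamples with $R\to\infty$. Divide $s-s_0$, $y$, $z$, and $a$ by $|\mu|$, and divide $h$ by $\mu^2$. Keep the same letters for the rescaled quantities. By \eqref{eq:adj} and \eqref{eq:core}, the functions $y,z,h$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge locally uniformly on $\mathbb R$, the controls converge weakly, $a$ has a positive limit, and $\varsigma=\sgn\mu$ is constant. The limit satisfies
\[
y'=z'=k,\quad h_1'=z_1-\varsigma k_2,\quad h_2'=z_2+\varsigma k_1,
\]
with $k_j=M_j\sgn h_j$ wherever $h_j\ne0$.

Since $\cD_a$ is affine in $k$, it vanishes along the limit. By Lemma~\ref{lem:cal}, $y$ is the ideal loop. Both $y$ and $k$ have mean zero and $h$ is bounded, so the constant $z-y$ is zero.

\emph{Step 3: Switching functions of the limit.} On a corner segment, $h_j\sgn k_j$ is nonnegative and has second derivative $M_j$. It vanishes at the end of the segment where $k_j$ changes. It is therefore positive on the rest of the closed segment. The controls $k_1$ and $k_2$ change at opposite ends, so $h\ne0$ on every closed corner segment.

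In particular, $h_1'$ jumps upward at the junction of $R_{si}$ and $R_{so}$. This jump equals $2\varsigma M_2$, so $\varsigma=1$. At the start of $R_{si}$ we have $h_1'\le0$, that is,
\begin{equation}\label{eq:amp}
M_1\chi a\le M_2.
\end{equation}
If $\chi<1$, then $h_1\equiv0$ on $G_{si}$. Equality then holds in \eqref{eq:amp}, and $a^2=\chi/2$. Integrating $h_2'$ backward from the end of $R_{si}$ shows that, on $G_{si}$,
\[
h_2\ge M_1\chi a-\tfrac12M_2a^2=M_2(1-\chi/4)>0.
\]
The segment $G_{so}$ is symmetric. Thus $h$ never vanishes.

Now return to the paths of the sequence. Their controls eventually agree with the ideal one on each compact subset of an open corner segment. On a neighborhood of each remaining junction or pitch segment, one of the $h_j$ is nonzero. By Lemma~\ref{lem:sphere}, at most one pitch or yaw segment separates the two adjacent corner segments there. Convergence of $y$ then forces all lengths to converge to their nominal values.

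If $M_1>M_2$, then $\chi>M_2^2/M_1^2$, and \eqref{eq:amp} gives $M_2a<M_1$. At the zeros of the limiting $h_2$, we thus have $|h_2'|=M_1-M_2a>0$. Near these points $k_1$ is constant, so $h_2'$ converges uniformly, and no yaw segment occurs. This contradicts the choice of the sequence and proves the claim.

\emph{Step 4: Counting.} Fix such an $R$. If $|\mu|>1/R$, then $\ell/|\mu|\le CR^2$ by \eqref{eq:scales}, and Lemma~\ref{lem:core} bounds the total number of segments.

Otherwise, \eqref{eq:defect} allows at most $CR$ disjoint windows that each contribute more than $|\mu|^3/R$. The points that are not good are therefore covered by $CR+2$ intervals of length $4R|\mu|$. By Lemma~\ref{lem:core}, these meet boundedly many segments. After those segments are removed, each remaining interval is an $\varepsilon$-corkscrew.
\end{proof}

The two cases can now be combined.

\begin{theorem}\label{thm:main}
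For each $\varepsilon\in(0,\chi)$, there is $N=N(\varepsilon,M_1/M_2)$ such that every shortest path, between any two configurations, is a concatenation of at most $N$ segments and at most $N$ $\varepsilon$-corkscrews. The corkscrews all have the same sense, and they contain no yaw segments if $M_1>M_2$.

If the path contains a straight segment, its total number of segments is bounded in terms of $M_1/M_2$ alone.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:split} and Lemma~\ref{lem:core}, the path consists of boundedly many segments and cores. If $\mu=0$, every core is straight. By \eqref{eq:straight}, this covers all paths with a straight segment.

If $\mu\ne0$, Lemma~\ref{lem:core} handles the cores shorter than $C_2|\mu|$, and Proposition~\ref{prop:shape} handles the others. The sense is common because $\mu$ is constant along the path. Rescaling space shows that the bounds depend on $M_1,M_2$ only through their ratio.
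\end{proof}

\section{Path Construction and Results}\label{sec:results}

\subsection{Distant configurations}

Fix $\bR_i$, $\bR_f$, and a unit vector $\be$, and let $\bX_f-\bX_i=D\be$. An \emph{optimal departure} is a path on $[0,\infty)$ that starts with orientation $\bR_i$ and minimizes the excess with respect to $\be$. Denote the minimum by $B_i$. \emph{Optimal arrivals} at $\bR_f$, and their excess $B_f$, are defined by reversing time.

\begin{lemma}\label{lem:turn}
There is a constant $\ell_*$ with the following property. Optimal departures exist, and they are straight along $\be$ after length $\ell_*$. Any path of length $\ell_*$ from $\bR_i$ has excess at least $B_i$, with equality only if it is the beginning of an optimal departure.

If $\bT_i\cdot\be>0$, the optimal departure is unique. It is given by
\begin{equation}\label{eq:turn}
|y_j(x)|=\max\{|y_j(0)|-M_jx,\ 0\},\qquad j=1,2.
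\end{equation}
Its turn thus consists of a corner segment and a pitch or yaw segment, either of which may be absent.
\end{lemma}
\begin{proof}
Suppose $\bT_i\cdot\be>0$. Along any path, put $\xi(s)=\int_0^s|\bT\cdot\be|$. By \eqref{eq:model}, $|y_j(s)|\ge|y_j(0)|-M_j\xi(s)$. Also,
\[
(1-\bT\cdot\be)\,ds\ge\big((1-|y|^2)^{-1/2}-1\big)\,d\xi,
\]
where the right side is read as zero when $\bT\cdot\be=0$. The inequality is strict where $\bT\cdot\be\le0$. Hence every path along which $\xi$ reaches $1/M_2$ has at least the excess of \eqref{eq:turn}, with equality only for that path.

For general $\bR_i$, we have $B_i\le C$, since the heading can be aligned within a bounded length. A path with excess at most $C$ has $\bT\cdot\be>0$ at some $s\le C+1$. If $\ell_*$ is large, $\xi$ increases by at least $1/M_2$ between that point and $\ell_*$. Continuing from that point by \eqref{eq:turn} therefore lowers the excess, unless the path already does so. The problem thus reduces to paths of length $\ell_*$, among which the minimum is attained by compactness.
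\end{proof}

For a pair consisting of an optimal departure and an optimal arrival, let $\Delta\perp\be$ be the sum of their lateral displacements. Their frames on the straight parts differ by a rotation about $\be$. Its angle $\theta\in(-\pi,\pi]$ is the \emph{roll mismatch}. The set of pairs is compact. If both headings make an acute angle with $\be$, there is only one pair, and $B_i,B_f,\Delta,\theta$ are obtained by integrating \eqref{eq:chart} along \eqref{eq:turn}.

\begin{theorem}\label{thm:far}
Fix $\bR_i,\bR_f,\be$, and let $D\to\infty$.
\begin{enumerate}
\item[(a)] The optimal length is
\[
D+B_i+B_f+\frac1D\min\Big(\frac{|\Delta|^2}2+\Gamma\theta^2\Big)+o\Big(\frac1D\Big),
\]
where the minimum is over the pairs defined above.
\item[(b)] Suppose $\bT_i\cdot\be>0$, $\bT_f\cdot\be>0$, and $\theta\ne0$. For large $D$, no shortest path contains a straight segment. Every shortest path has
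\[
(1+o(1))\,\rho D^2/|\theta|
\]
corner segments. For each $\varepsilon\in(0,\chi)$, all but a bounded length of the path lies in $\varepsilon$-corkscrews of a common scale $(1+o(1))|\theta|/(\rho D)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Follow a minimizing pair for length $\ell_*$ at each end. The remaining displacement is $D'\be-\Delta$, where $D'=D-2\ell_*+B_i+B_f$. Its length is $D'+|\Delta|^2/(2D)+O(D^{-2})$. With respect to its direction, the two frames have $|y|=O(1/D)$ and a roll difference $\theta+O(1/D)$. Lemma~\ref{lem:upper} with $\sigma=C/D$ gives the upper bound, with error $O(D^{-2})$.

Now take shortest paths along any sequence $D\to\infty$. Their excess with respect to $\be$ is at most $B_i+B_f+O(1/D)$. By Lemma~\ref{lem:turn}, their end pieces of length $\ell_*$ have excess at least $B_i$ and $B_f$. Along a subsequence, these pieces therefore converge to an optimal pair, with data $(\Delta,\theta)$. The middle piece has excess $O(1/D)$. Since $\bT$ is Lipschitz, $\bT\to\be$ uniformly on it.

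The chord length $d$ of the middle piece exceeds its progress along $\be$ by $|\Delta|^2/(2D)+o(1/D)$. With respect to the direction of this chord, $\sup|y|\to0$ and $\int|y|^2dx=O(1/D)$. By \eqref{eq:theta0}, $\theta_0\equiv\theta+o(1)$ modulo $2\pi$, so $|\theta_0|\ge|\theta|-o(1)$. Since $a\le C\sup|y|$, inequality \eqref{eq:lower} gives
\[
\ell-d\ge\Gamma\theta_0^2/d-o(|\theta_0|/D).
\]
In particular, $\theta_0$ is bounded. Adding the contributions of the end pieces, the chord, and $\ell-d$ proves the lower bound. Comparison with the upper bound also shows that $|\theta_0|\to|\theta|$.

(b) By Lemma~\ref{lem:case1}, the whole middle piece is nearly straight for large $D$. The at most six circular segments outside its core have length $o(1)$, since $\bT\to\be$. The argument in (a) therefore applies with the core in place of the middle piece.

As $\theta\ne0$, the core is not straight. Hence $\mu\ne0$, and \eqref{eq:straight} excludes straight segments everywhere. Proposition~\ref{prop:shape} applies with $a=(1+o(1))|\theta|/(\rho D)$. Each exceptional segment in the core has length $O(|\mu|)=O(1/D)$, which proves the last statement.

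A period of an $\varepsilon$-corkscrew has four corner segments and length $4a(1+O(\varepsilon))$. Since $\varepsilon$ is arbitrary, the core has $(1+o(1))D/a$ corner segments. The rest of the path has bounded length. By Proposition~\ref{prop:split} and Lemma~\ref{lem:core}, it has only $O(1/|\mu|)=O(D)$ segments.
\end{proof}

\begin{remark}
Rotating $\bR_f$ about $\be$ shifts $\theta$ by the same angle. Among forward-pointing boundary orientations, the condition $\theta\neq0$ thus fails only on a set of measure zero.
\end{remark}

\begin{remark}
The appendix of \cite{sphere} notes that spinning a frame about $\bT$ does not change a curve or its length. Theorem~\ref{thm:far} shows that prescribing the final roll nevertheless changes the optimal curve. For example, let $M_1=M_2=1$ and $\bT_i=\bT_f=\be$. A quarter roll then adds about $\pi^2/(3D)$ to the length, and the shortest path has about $D^2/\pi$ corner segments.
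\end{remark}

\subsection{Paths with a limited number of segments}

Theorem~\ref{thm:far} rules out an exact finite list of segment sequences. The next result measures how well such a list can do. For two configurations, let $L$ be the optimal length, and let $L_n$ be the infimum of the lengths of paths joining them with at most $n$ segments.

\begin{theorem}\label{thm:n}
For all sufficiently large $n$,
\[
c\,n^{-1/2}\le\sup\,(L_n-L)\le C\,n^{-1/2},
\]
where the supremum is over all pairs of configurations.
\end{theorem}
\begin{proof}
A shortest path consists of boundedly many segments and cores. Consider a core with more than $n$ segments. By Lemma~\ref{lem:core} and \eqref{eq:scales},
\[
d\ge cn|\mu|,\quad|\theta|\asymp|\mu|d\le C,\quad|\mu|\le Cn^{-1/2}.
\]
Put $d_1=\min\{d,(n|\theta|)^{1/2}\}$ and $\sigma=C'|\theta|/d_1$, where $C'\ge1$ is large enough that $|y|\le\sigma$ at the ends of the core. Then $\sigma=O(n^{-1/2})$, while $d_1/\sigma$ and $|\theta|/\sigma^2$ are at least $cn$.

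Apply Lemma~\ref{lem:upper} with progress $d_1$, and insert a straight segment of length $d-d_1$ at $y=0$. The result joins the ends of the core with $O(n)$ segments and has excess $O(\sigma)$. Replacing every such core, and changing $n$ by a constant factor, proves the upper bound.

For the lower bound, take $\bT_i=\bT_f=\be$ and $\theta=\pi$. By Theorem~\ref{thm:far}, $L-D\to0$ as $D\to\infty$. Consider a path with at most $n$ segments. We may assume that its excess is below a small constant, so that $w>0$ and $|y|\le1/2$ throughout. Then $y$ describes a polygon with at most $n$ edges.

Let the $j$th edge have length $l_j$, and let $r_j\ge l_j/2$ be the maximum of $|y|$ on it. By \eqref{eq:chart}, this edge changes the roll by at most $Cr_jl_j$. Its excess is at least $cr_j^2l_j$, which is at least a constant times $(r_jl_j)^{3/2}$. The total roll has magnitude at least $\pi$, so $\sum r_jl_j\ge c$. H\"older's inequality gives an excess of at least $cn^{-1/2}$, independently of $D$.
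\end{proof}

\section{Conclusion}\label{sec:concl}

This article described the shortest paths of the pitch and yaw rate model of \cite{sphere} for arbitrary boundary configurations. Apart from boundedly many segments, they repeat one explicit cycle up to a prescribed tolerance. The cycle changes from four arcs to six when the ratio of the rate bounds exceeds $\sqrt2$. For distant, forward-pointing configurations with a nonzero roll mismatch, the vehicle turns, flies along thin corkscrews, and turns again. The same analysis gives the asymptotic optimal length and the worst-case loss of a planner with a limited number of segments.

\begin{remark}
These results do not give a complete optimal synthesis. The bound $N$ in Theorem~\ref{thm:main} comes from a compactness argument, and the exceptional segments are not enumerated. Corkscrews in different cores are not shown to have the same scale. For $M_1/M_2\le\sqrt2$, pitch segments of length at most $\varepsilon a$ inside a corkscrew are not excluded, and neither are such yaw segments when $M_1=M_2$.
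\end{remark}

\appendix

\subsection{Proof of Lemma~\ref{lem:mult}}\label{app:mult}

We use the penalty method (cf. \cite{Arutyunov}). Fix a finite-dimensional space $\mathcal V$ of two-sided variations and bounded $\mathcal K$-valued controls $u_1,\dots,u_r$. For small $\xi=(\delta,t)\in\mathcal V\times[0,\infty)^r$, the control $\bar u+\delta+\sum t_j(u_j-\bar u)$ is admissible by convexity. Let $g_\xi$ be its trajectory and $\Lambda(\xi)$ its cost, which is affine in $\xi$. The map
\[
F(\xi)=\log\big(g_\xi(L)g(L)^{-1}\big)\in\mathfrak{se}(3)\cong\mathbb R^6
\]
is smooth. For a variation $\delta$ of the control, its expansion is
\[
\int\hat\delta\,ds+\frac12\iint_{s<t}[\hat\delta(s),\hat\delta(t)]\,ds\,dt+O(\|\delta\|^3),
\]
where the constant may depend on the path.

Let $\xi_n$ minimize $\Lambda+n|F|^2+|\xi|^4$ on a small compact neighborhood of $0$ in the parameter set. Every limit point satisfies $F=0$ and $\Lambda+|\xi|^4\le\Lambda(0)$. By optimality, $\xi_n\to0$. Normalize $(1,-2nF(\xi_n))$ to a unit vector $(\lambda_n,\psi_n)$, and pass to a limit $(\lambda,\psi)$.

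The first-order conditions in the $t_j$ give
\[
\int\big(\langle\psi(s),u_j-\bar u\rangle-\lambda(v_j-1)\big)\,ds\le0.
\]
The second-order condition gives $\langle\psi_n,D^2F(\xi_n)(\delta,\delta)\rangle\le o(1)|\delta|^2$ on $\mathcal V\cap\ker DF(\xi_n)$. This subspace has codimension at most six in $\mathcal V$. Hence $Q$ is not positive definite on any seven-dimensional subspace of $\mathcal V$.

For each choice of $\mathcal V$ and $u_1,\dots,u_r$, the unit multipliers with these properties form a nonempty compact set. These sets have the finite intersection property, so one multiplier serves for all choices. The integral inequalities give (a) at Lebesgue points. If $\psi=0$, then (a) forces $\lambda=0$, which is impossible. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cal}}\label{app:cal}

Put $\alpha=M_1^2$, $\beta=M_2^2$, $\zeta_j=y_j/M_j$, and $v_j=k_j/M_j\in[-1,1]$. In these variables,
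\begin{equation}\label{eq:D}
\cD_a=\tfrac12(\alpha\zeta_1^2+\beta\zeta_2^2)+E-\tfrac\nu2\,\zeta\times v-\nabla_\zeta\Psi_a\cdot v,
\end{equation}
where $E=\Gamma\rho^2a^2$ and $\nu=2\Gamma\rho aM_1M_2$.

\emph{The case $\alpha\ge2\beta$.} Put $b=\chi a$. Then
\[
\alpha b^3=2\beta a^3,\quad\nu=\alpha b,\quad E=\tfrac12(\alpha b^2-\beta a^2).
\]
Let $P(\xi)=(3\xi-\xi^3)/2$ for $0\le\xi\le1$, and $P(\xi)=1$ for $\xi\ge1$. In the first quadrant, define $W=0$ for $\zeta_1\ge b$. For $\zeta_1<b$, define
\[
W=\frac{\alpha r^3}6P(\xi),\quad r=b-\zeta_1,\quad\xi=\frac{\zeta_2}{a-\zeta_1}.
\]
The function $W$ is $C^1$, and
\[
\partial_2W(0,\zeta_2)=\tfrac12\beta(a^2-\zeta_2^2)_+,
\]
where $(\cdot)_+$ denotes the positive part. The function $W(\zeta_1,\zeta_2)-W(0,\zeta_2)$ vanishes on both axes. Its extension $\Phi$ that is odd in each variable is therefore $C^1$. Set
\[
\Psi_a=\Phi+\tfrac\nu2\zeta_1\zeta_2,\qquad V=(\nu\zeta_1+\partial_2\Phi,\ -\partial_1\Phi).
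\]
The scaling and growth of $\Psi_a$ are as stated. With $H=E+\frac12(\alpha\zeta_1^2+\beta\zeta_2^2)$, equation \eqref{eq:D} reads
\[
\cD_a=H-V_1v_2+V_2v_1\ge H-|V_1|-|V_2|.
\]
By symmetry, it suffices to work in the first quadrant. For $\zeta_1<b$, write $q=r/(a-\zeta_1)\in(0,1]$.

\textbf{Claim 1:} $V_2\ge0$ and $V_1\ge\alpha b\zeta_1/4$.

Since $\xi P'\le P$, we have $V_2=\frac12\alpha r^2(P-\frac13q\xi P')\ge0$. Next,
\[
\partial_2W=\tfrac\alpha4\big(qr^2-q^3\zeta_2^2\big)_+.
\]
As a function of $r$, the ratio $q$ is nondecreasing, and the derivative of $qr^2$ is at most $3r$. Hence $\partial_1V_1\ge\alpha b-\frac34\alpha b$ almost everywhere. For $\zeta_1>b$, we have $V_2=0$ and $\partial_1V_1=\alpha b$. Since $V_1$ is continuous and vanishes at $\zeta_1=0$, the claim follows.

\textbf{Claim 2:} $H-V_1-V_2\ge0$. Equality is possible only in the rectangle $\zeta_1\le b$, $\zeta_2\le a$, and outside the interior of the polygon \eqref{eq:polygon}.

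Substitution gives
\[
H-V_1-V_2=\tfrac\alpha2(b-\zeta_1)^2+\tfrac\beta2(\zeta_2^2-a^2)_+-(\partial_2-\partial_1)W.
\]
The last term is zero for $\zeta_1\ge b$. For $\zeta_1<b$,
\begin{align*}
(\partial_2-\partial_1)W&=\tfrac\alpha2r^2\big(P+\tfrac13q(1-\xi)P'\big)\\
&\le\tfrac\alpha2r^2\big(1-\tfrac12(1-\xi)_+^2\big).
\end{align*}
This proves the claim, and hence $\cD_a\ge0$.

Now suppose that $\cD_a=0$ along a curve defined on $\mathbb R$. The curve stays in the set described in Claim~2 and its reflections. By Claim~1, $\zeta_2'=\sgn\zeta_1$ wherever $\zeta_1\ne0$. The set meets the axis $\zeta_1=0$ only at $(0,\pm a)$. Near these points $V_2\ne0$, which forces $\zeta_1'=\mp1$.

The curve therefore alternately climbs from $(0,-a)$ to $(0,a)$ with $\zeta_1>0$ and descends with $\zeta_1<0$, at unit vertical speed. Since $|\zeta_1'|\le1$, it satisfies $|\zeta_1|\le a-|\zeta_2|$. So it lies on the boundary of \eqref{eq:polygon}, and it is the ideal loop.

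\emph{The case $\beta\le\alpha<2\beta$.} Here $\nu=\frac23(\alpha+\beta)a$ and $E=\frac16(\alpha+\beta)a^2$ are linear in $(\alpha,\beta)$. At $(\alpha,\beta)=(2,1)$, they agree with the values in the previous case. Let $\cD^{(1)}$ be the function \eqref{eq:D} constructed above for $(2,1)$. Rotating $\zeta$ and $v$ by a right angle gives a nonnegative function $\cD^{(2)}$ of the same form for $(1,2)$. Then
\[
\cD_a=\frac{2\alpha-\beta}3\,\cD^{(1)}+\frac{2\beta-\alpha}3\,\cD^{(2)}
\]
has the form \eqref{eq:D}, and both coefficients are positive. So $\cD_a\ge0$. If it vanishes along a curve defined on $\mathbb R$, so does $\cD^{(1)}$, and the curve is the ideal loop with $\chi=1$. \hfill$\square$

\end{document}
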